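# From Robustness to Privacy in Real Time: Near-Tight Rates for Arbitrary Sequential Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how robust a sequential decision-making algorithm must be before it can be made $\varepsilon$-differentially private with no loss in its guarantee. Sajed and Sheffet (2019) suggested that algorithms with few input-dependent decisions are cheap to privatize. We prove that $k$ decisions call for tolerating $\tilde\Theta(k^2/\varepsilon)$ corrupted observations. Hence the quadratic loss they avoided for Successive Elimination is unavoidable in general, and the linear rate known for offline algorithms fails online. We then show that the number of decisions is irrelevant once the environment belongs to a known class of $N$ stochastic models. A single filter, placed between the environment and any algorithm, makes that algorithm private. Over $T$ timesteps it preserves every guarantee that holds with probability $1-e^{-L}$ under $L/\varepsilon$ corruptions, for some $L=O(\log^3T\log N)$. The filter plays each action once, needs no stationarity, and does not know the objective. We also prove a converse, and show that the $\log N$ is necessary.

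## 1 Introduction

In a sequential decision problem a learner acts, observes how one person responds, and acts again. Bandits, stopping rules, adaptive experiments and episodic reinforcement learning all have this form. Later actions can expose earlier responses, so one asks that the action sequence be $\varepsilon$-differentially private ($\varepsilon$-DP) (Dwork et al., 2006, 2010).

Sajed and Sheffet (2019) showed that for $K$-armed bandits this adds only $O(K\log T/\varepsilon)$ to the regret, which is optimal. They started from Successive Elimination (SE) (Even-Dar et al., 2002), which departs from a fixed schedule at most $K-1$ times. Privatizing these departures one by one costs $K^2$, and they reached $K$ by working in epochs. They also proposed, without formalizing it, that algorithms with fewer input-dependent choices are cheaper to privatize. They closed by asking what happens in richer decision problems.

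Later work has mostly taken one problem at a time. Azize et al. (2025) found the exact asymptotic regret for Bernoulli arms, and Jacobsen et al. (2026) found optimal rates for sequential tests. He and Zhou (2026) obtained $\tilde O(T^{3/5})$ regret in model-free reinforcement learning. Asi et al. (2025) gave a black-box reduction for adversarial bandits that loses a factor $1/\sqrt\varepsilon$. For general decision problems, Chen and Rakhlin (2025) treat local privacy, robustness, and learnability under joint privacy.

Offline statistics has a general answer. Private estimators are robust (Dwork and Lei, 2009; Georgiev and Hopkins, 2022). Conversely, an estimator with a $b$-bit output that tolerates about $b/\varepsilon$ corruptions can be made private (Asi et al., 2023b; Hopkins et al., 2023). That reduction samples the whole output at once. A sequential algorithm must instead commit to each action before seeing the remaining data, and its actions determine which data arrive.

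**Our Contribution and Organization.** We give two sequential counterparts of the offline reduction, each with a lower bound. Definitions are in Section 2.

Section 3 settles the cost of privatizing simple algorithms. If an algorithm makes $k$ input-dependent choices from an action set $\mathcal A$, then tolerating $O(k^2\log(T|\mathcal A|)/\varepsilon)$ corruptions suffices. We construct a task on which such an algorithm tolerates $\Omega(k^2\log|\mathcal A|/\varepsilon)$ corruptions, and on which *every* private algorithm fails.

Sections 4 and 5 prove our main result. Take any decision problem with $N$ candidate environments and any notion of failure. Let $e^{-L_{\rm priv}}$ be the least failure probability of an $\varepsilon$-DP algorithm. Let $L_{\rm rob}$ be the supremum of those $L$ for which some algorithm fails with probability at most $e^{-L}$ under $L/\varepsilon$ corruptions. Then, for $T\ge2$,
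$$\tfrac12L_{\rm priv}\;\le\;L_{\rm rob}\;\le\;O(\log^2T)\,(L_{\rm priv}+1)+O(\log^3T)\log N.\tag{1}$$
The notion of failure is the same on both sides. Instance-dependent regret bounds, stopping times and budget constraints therefore carry over verbatim. To our knowledge, no reduction of this generality was known. Our main tool is a private forecaster whose cumulative error is linear in $\log N$ under adaptively chosen actions. Section 6 lists open questions.

**Discussion.** Simplicity alone does not explain why SE can be privatized at a linear cost. Nor is it needed: the algorithm behind our filter may make an input-dependent choice at every timestep. Part of the principle does survive. The filter extracts only $O(\log T\log N)$ nats from the data in total, and its analysis works by charging overfitting to this information.

Generality has a price. Our algorithms are not computationally efficient. For unstructured bandits $\log N$ grows linearly in $K$, so the specialized algorithm of Sajed and Sheffet is better than our generic bound.

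## 2 Preliminaries

**Sequential Decision Problems.** The action set $\mathcal A$ and the observation set $\mathcal O$ are finite, and may be arbitrarily large. At each timestep $t\le T$ the algorithm chooses $a_t\in\mathcal A$. The *environment* $M$ then draws a fresh observation $o_t$ from a distribution $M(\cdot\mid a_1,\dots,a_t)$, which we abbreviate to $M_t$. The environment is *stationary* if $M_t$ depends only on $a_t$. A fixed stream is also an environment.

A *problem* consists of a class $\mathcal M$ of $N$ environments and, for each $M\in\mathcal M$, a set $F_M\subseteq\mathcal A^T$. An algorithm *fails* in $M$ if its action sequence lies in $F_M$. For example, $F_M$ may contain the sequences whose pseudo-regret exceeds a bound depending on $M$. Stopping and announcing an answer can be counted as actions.

**Differential Privacy.** Throughout, $0<\varepsilon\le1$ and logarithms are natural. Let $A(a\mid o)$ be the probability that algorithm $A$ plays $a\in\mathcal A^T$ on the stream $o\in\mathcal O^T$. Then $A$ is $\varepsilon$-DP if $A(a\mid o)\le e^\varepsilon A(a\mid o')$ whenever $o$ and $o'$ differ in one entry.

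We use two standard $\varepsilon_0$-DP mechanisms for queries of sensitivity 1 (Dwork and Roth, 2014, §3.4 and §3.6). Put $\eta=8\log(2T|\mathcal A|/\beta_0)/\varepsilon_0$. Each guarantee below holds with probability at least $1-\beta_0$.

- The *sparse vector technique* (SVT) receives a threshold $\theta$ and up to $T$ queries, and may halt on one of them. Every query it passes has value at least $\theta-\eta$. A query on which it halts has value at most $\theta+\eta$.
- The *exponential mechanism* (McSherry and Talwar, 2007) selects, among at most $|\mathcal A|$ queries, one within $\eta$ of the minimum.

**Robustness.** An adversary knows $M$, sees the past together with $a_t$ and $o_t$, and may replace $o_t$ before the algorithm reads it. An algorithm is *$L$-robust* if it fails with probability at most $e^{-L}$ in every $M\in\mathcal M$, against every adversary that makes at most $L/\varepsilon$ replacements.

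**Additional Notation and Facts.** For distributions $P,Q$ on $\mathcal O$, and with $0/0=0$, define
$$d(P,Q)=\sum_{o}\min\left\{\frac{(P(o)-Q(o))^2}{\max\{P(o),Q(o)\}},\ \varepsilon\,|P(o)-Q(o)|\right\}.$$
Divergences of this kind, and the clipped statistics behind them, govern private testing (Canonne et al., 2019; Jacobsen et al., 2026). The following fact is proved in Appendix A.

**Fact 2.1.** *Let $P,Q$ be distributions on $\mathcal O$.*

*(i) There is a function $\phi_{P,Q}:\mathcal O\to[-\varepsilon/8,\varepsilon/8]$ with $\mathbb E_Q\,\phi_{P,Q}=0$ and $\mathbb E_P[\phi_{P,Q}-2\phi_{P,Q}^2]\ge d(P,Q)/32$.*

*(ii) If $g\ge0$ and $\max g\le e^\varepsilon\min g$, then $\mathbb E_Q\sqrt g\le(1+2d(P,Q))\sqrt{\mathbb E_P\,g}$.*

## 3 Privatizing a Simple Algorithm

Call a deterministic algorithm *$k$-simple* if there is a *default* rule, computed from past actions alone, from which it deviates at most $k$ times on every stream. SE is $(K-1)$-simple: its default is the next arm, in cyclic order, that has never been skipped.

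Fix a $k$-simple algorithm $A$ and a stream $o$. The *cost* $c(a_1,\dots,a_t)$ is the least number of entries among $o_1,\dots,o_{t-1}$ that must be changed for $A$ to play $a_1,\dots,a_t$. This is the inverse sensitivity of Asi and Duchi (2020). Whether a cost is finite does not depend on $o$, and finite costs have sensitivity 1. Extending an optimal altered stream by the next true observation shows that
$$\min_{a}c(a_{<t},a)=c(a_{<t}).\tag{2}$$

> **Algorithm 1: DP simulation of a $k$-simple algorithm**
>
> Set $\varepsilon_0=\varepsilon/(2k)$, $\beta_0=\beta/(2k)$ and $j=0$. At each timestep $t$:
>
> 1. Let $E_t$ be the set of non-default actions $a$ with $c(a_{<t},a)<\infty$. If $j=k$ or $E_t=\emptyset$, play the default and go to the next timestep.
> 2. Pose $\min_{a\in E_t}c(a_{<t},a)$ to the current SVT, whose threshold is $(4j+2)\eta$. If it passes, play the default.
> 3. If it halts, select and play $a\in E_t$ by the exponential mechanism on $c(a_{<t},a)$. Increment $j$ and start a new SVT.

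**Theorem 3.1.** *Algorithm 1 is $\varepsilon$-DP. On every stream, with probability at least $1-\beta$, it plays exactly what $A$ plays on some stream that differs in at most $64k^2\log(4kT|\mathcal A|/\beta)/\varepsilon$ entries.*

*Proof.* The data are accessed only through at most $2k$ mechanisms, each $\varepsilon_0$-DP. This gives privacy.

With probability at least $1-\beta$, all these mechanisms are accurate. We show by induction that the cost of the played prefix is then at most $4j\eta$. A deviation has cost at most $(4j+4)\eta$ and increments $j$. When the default is played, either $E_t$ is empty (as it must be if $j=k$), or all its members cost at least $(4j+1)\eta$. By (2), the default then leaves the cost unchanged. The final cost is at most $4k\eta$, which is the stated bound. ∎

### 3.1 A Quadratic Lower Bound

A $k$-simple algorithm has at most $(T|\mathcal A|+1)^k$ action sequences. If all actions could be postponed to the end, one exponential mechanism would give a bound linear in $k$. The next theorem shows that acting online forces the second factor of $k$. Revealing a hidden string one symbol at a time is an idea from the prefix-query lower bound of Bun et al. (2017).

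**Theorem 3.2.** *Let $k\ge16$ and let $q\ge257$ be prime. There is a problem on fixed streams, with $q$ actions and horizon $T=O(k^3\log q/\varepsilon)$, such that:*

*(a) some $k$-simple algorithm never fails under $k^2\log q/(4096\,\varepsilon)$ corruptions;*

*(b) every $\varepsilon$-DP algorithm succeeds with probability at most $q^{-k/8}$ on some uncorrupted stream.*

*Proof.* Put $s=\lfloor k/16\rfloor$, $D=\lfloor k\log q/(8\varepsilon)\rfloor$ and $C=\lfloor sD/4\rfloor$. Then $D\ge k\log q/(16\varepsilon)$ and $C\ge k^2\log q/(4096\,\varepsilon)$.

*Tables.* Call the elements of $\mathbb F_q^k$ *leaves*. A *table* is a function $x$ from leaves to $\mathbb F_q$. For a leaf $u$, define $f_x[u]\in\mathbb F_q^k$ by
$$f_x[u]_i=\sum_{u':\,u'_{<i}=u_{<i}}u'_i\,x(u').$$
This is linear in $x$, and its $i$th coordinate depends on $u$ only through $u_{<i}$. If $\mathbf 1_u$ is the indicator table of $u$, then
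$$f_{x+\mathbf 1_u}[u]=f_x[u]+u.\tag{3}$$

*Records.* Let $n=2^{50}sD$. We claim there are sets $\Gamma(u)\subseteq[n]$ of size at most $D$ such that any $s$ distinct leaves together cover more than $sD/2$ indices.

To see this, form each $\Gamma(u)$ from $D$ independent uniform draws. A given set of $s$ leaves violates the claim only if at least half of its $sD$ draws repeat an earlier one. This has probability at most $2^{sD}(sD/n)^{sD/2}=2^{-24sD}$. There are at most $q^{ks}\le e^{16sD}<2^{24sD}$ such sets, so the claim follows.

The $j$th *record* of $x$ is its restriction to $\{u:j\in\Gamma(u)\}$. Changing one entry of $x$ changes at most $D$ records. Changing $s$ or more entries changes more than $2C$ records.

*The problem.* The stream indexed by $(x,u)$ consists of the $n$ records of $x$, followed by $k$ blocks. Block $i$ holds $2C+1$ copies of $u_i$. Actions lie in $\mathbb F_q$. Let $y_i$ be the action at the first timestep of block $i$, which is chosen before $u_i$ is seen. An algorithm succeeds if $y=f_{x'}[u]$ for some table $x'$ that differs from $x$ in fewer than $s$ entries.

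*Proof of (a).* Find a table $x'$ whose records are closest to the received ones in Hamming distance. They differ from the records of $x$ in at most $2C$ places, so $x'$ differs from $x$ in fewer than $s$ entries. Recover $u_{<i}$ by majority votes and play $y_i=f_{x'}[u]_i$. At all other times play the default action $0$.

*Proof of (b).* Suppose an algorithm succeeds, and put $z=x'-x$. Let $j(u')$ be the first index at which $u'$ differs from $u$, with $j(u)=k+1$. By linearity,
$$y_i-f_x[u]_i=\alpha_iu_i+\gamma_i\qquad(1\le i\le k),\tag{4}$$
where
$$\alpha_i=\sum_{j(u')>i}z(u'),\qquad \gamma_i=\sum_{j(u')=i}u'_i\,z(u').$$
Let $J=\{j(u'):z(u')\ne0\}\cap[k]$, so that $|J|<s$. The pair $(\alpha,\gamma)$ is determined by $J$, by $\alpha_k$, and by two field elements for each $j\in J$: the jump of $\alpha$ at $j$, and $\gamma_j$. Hence it lies in a family, independent of $(x,u)$, of size at most $2^kq^{2s}\le q^{k/4}$.

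Draw $x$ and $u$ independently and uniformly. For a fixed pair $(\alpha,\gamma)$, let $p(\alpha,\gamma)$ be the probability of (4). The left side of the $i$th equation is determined by $x$, $u_{<i}$ and the algorithm's coins, and $u_i$ is uniform given these. Therefore
$$p(\alpha,\gamma)\le q^{-|\{i\,:\,\alpha_i\ne0\}|}.$$

The streams $(x,u)$ and $(x+\mathbf 1_u,u)$ differ in at most $D$ entries, and the second pair is also uniformly distributed. Group privacy and (3) thus give
$$p(\alpha,\gamma)\le e^{\varepsilon D}\,p\big(\alpha-(1,\dots,1),\gamma\big).$$
One of $\alpha$ and $\alpha-(1,\dots,1)$ has at least $k/2$ nonzero entries, and $e^{\varepsilon D}\le q^{k/8}$. So $p(\alpha,\gamma)\le q^{-3k/8}$ for every pair. By a union bound, the average success probability is at most $q^{-k/8}$. ∎

**Discussion.** When $q\ge k/\varepsilon$ we have $\log(kTq)=O(\log q)$, so for constant $\beta$ the two theorems match up to a constant factor. The hard instance has doubly exponentially many environments in $k$. We now show that when there are few environments, their number can replace the number of decisions, and at a linear rate.

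## 4 A Differentially Private Forecaster

A *forecaster* receives $a_t$, publishes a distribution $Q_t$, and then receives $o_t$. The actions may come from any randomized rule that sees only what the forecaster publishes. In the true environment $M^*\in\mathcal M$, its error is
$$\mathrm{Err}=\sum_{t\le T}d(M^*_t,Q_t).$$

A first attempt is to select a new model privately whenever the current one is refuted. This makes about $\log N$ selections on the same data and leads to a bound quadratic in $\log N$, as in realizable prediction from experts (Asi et al., 2023a). Discarding data after each selection does not directly help, since a selection may consume $\log N$ nats of evidence and only halve the class.

We instead use epochs of all dyadic lengths at once, as in the tree mechanism (Chan et al., 2010; Dwork et al., 2010). Each epoch privately selects a model whose bets against the forecasts did well during that epoch. Each level of the tree learns its prior from the selections of the level above. It thereby pays $O(\log N)$ once for the whole run, rather than once per epoch.

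Let $h=1+\lceil\log_2T\rceil$, and pad the horizon to $T=2^{h-1}$. An *epoch* of level $\ell\in\{0,\dots,h-1\}$ is a dyadic interval of length $2^\ell$. Every epoch other than the root $[1,T]$ is the left or right half of its parent. Its *type* is its level together with its side.

The *bet* of $G\in\mathcal M$ at time $t$ is the function $\phi^G_t=\phi_{G_t,Q_t}$ of Fact 2.1. For real $s\in[0,h]$, put
$$X^{s,G}_t=\phi^G_t-\Big(1+\frac sh\Big)(\phi^G_t)^2,\qquad\text{so that}\qquad|X^{s,G}_t|\le\tfrac54|\phi^G_t|\le\tfrac5{32}\varepsilon.\tag{5}$$
The quadratic penalty will grow with the level, and its increments will pay for sampling noise. Set $\lambda=1/(16h^2)$. For an epoch $I$ of level $\ell$, define
$$\hat Z_I(G)=\sum_{t\in I}X^{\ell+1/2,G}_t(o_t),\qquad Z^s_I(M,G)=\sum_{t\in I}\mathbb E_{M_t}X^{s,G}_t,\qquad U_I(M,G)=e^{\lambda Z^{\ell+1}_I(M,G)}.$$
For a distribution $\pi$ on $\mathcal M$, let $U_I(M,\pi)=\mathbb E_{G\sim\pi}U_I(M,G)$. Only $\hat Z_I$ reads the data.

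> **Algorithm 2: DP forecaster**
>
> Keep a weight vector $w$ on $\mathcal M$, and one further weight vector for each type. Write $v_I$ for the current vector of the type of $I$. All entries start at $1/N$.
>
> At timestep $t$, receive $a_t$, publish $Q_t=\sum_Mw(M)M_t$, and receive $o_t$. Then, for each epoch $I$ ending at $t$, from shortest to longest:
>
> 1. If $I$ is the root, let $\pi_I$ be uniform. Otherwise let $\pi_I$ maximize $\sum_Mv_I(M)\log U_I(M,\pi)$, breaking ties by a fixed rule.
> 2. Draw and publish $G_I$ with probability proportional to $\pi_I(G)\,e^{\lambda\hat Z_I(G)}$.
> 3. If $I=\{t\}$, multiply each $w(M)$ by $1+\mathbb E_{M_t}\phi^{G_I}_t$.
> 4. Otherwise, for each half $J$ of $I$, multiply each $v_J(M)$ by $U_J(M,G_I)/U_J(M,\pi_J)$.

Step 3 keeps $w$ a probability vector, because bets have mean zero under $Q_t$ and magnitude below 1.

In the analysis we fix the coins of the action rule. The *transcript* $\tau=(G_I)_I$ then determines all actions, forecasts, bets and priors. Define
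$$B(\tau)=\prod_I\pi_I(G_I),\qquad\Lambda(\tau,o)=\sum_I\Big(\lambda\hat Z_I(G_I)-\log\mathbb E_{G\sim\pi_I}e^{\lambda\hat Z_I(G)}\Big).$$
Here $B$ is the law of a *blind* run, which draws $G_I\sim\pi_I$ and ignores the data. On a fixed stream $o$, the real run produces $\tau$ with probability $B(\tau)e^{\Lambda(\tau,o)}$. In the environment $M^*$,
$$\Pr[\tau,o]=B(\tau)\,e^{\Lambda(\tau,o)}\prod_tM^*_t(o_t).\tag{6}$$

**Theorem 4.1.** *Algorithm 2 is $\varepsilon$-DP.*

*Proof.* Fix $\tau$ and change one observation. This affects $h$ terms of $\Lambda$. By (5), each moves by at most $4\lambda\cdot\frac5{32}\varepsilon\le\lambda\varepsilon$. Since $h\lambda\le1$, the probability of $\tau$ changes by a factor of at most $e^\varepsilon$. ∎

The error bound needs two lemmas. With sums over the epochs of level $\ell$, let
$$S_\ell=\sum_I\lambda Z^\ell_I(M^*,G_I),\qquad W_\ell=\sum_I\log U_I(M^*,\pi_I).$$

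**Lemma 4.2.** *For every transcript, $\sum_{\ell=0}^{h-1}(S_\ell-W_\ell)\le2h\log N-\lambda\,\mathrm{Err}/32$.*

*Proof.* *Bottom level.* The weight $w(M^*)$ starts at $1/N$ and never exceeds 1. Using $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, and $(\mathbb E\phi)^2\le\mathbb E\phi^2$, we get
$$S_0/\lambda\le\sum_t\log\Big(1+\mathbb E_{M^*_t}\phi_t^{G_{\{t\}}}\Big)\le\log N.$$

*Adjacent levels.* Let $J$ be an epoch other than the root. At the maximizer $\pi_J$, the derivative of the objective toward any point mass $G$ is nonpositive. That is,
$$\sum_Mv_J(M)\frac{U_J(M,G)}{U_J(M,\pi_J)}\le\sum_Mv_J(M)\qquad\text{for every }G\in\mathcal M.$$
This is the optimality condition of the log-optimal portfolio (Cover and Thomas, 2006, Ch. 16).

Distinct epochs of one type have distinct parents. So $v_J$ does not change between the choice of $\pi_J$ and the update made by the parent of $J$. It follows that Step 4 never increases the total weight, and $v_J(M^*)\le1$ throughout. Hence, for each type,
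$$\sum_{J\text{ of that type}}\log\frac{U_J(M^*,G_{\mathrm{parent}(J)})}{U_J(M^*,\pi_J)}\le\log N.$$
Add these inequalities for the two types of level $\ell$. The numerators belonging to the two halves of a parent $I$ contribute $\lambda Z_I^{\ell+1}(M^*,G_I)$. Therefore $S_{\ell+1}-W_\ell\le2\log N$.

*The root.* Its prior gives mass $1/N$ to $M^*$. By Fact 2.1(i),
$$W_{h-1}\ge\lambda Z^h_{[1,T]}(M^*,M^*)-\log N\ge\lambda\,\mathrm{Err}/32-\log N.$$
The lemma follows by adding the bottom bound, the $h-1$ bounds for adjacent levels, and the root bound. ∎

**Lemma 4.3.** *There is a function $\Xi(\tau,o)$ such that $\Lambda\le\sum_\ell(S_\ell-W_\ell)+\Xi$ always, and*
$$\sum_oe^{2\Xi(\tau,o)}\prod_tM^*_t(o_t)\le1\qquad\text{for every fixed }\tau.$$

*Proof.* Suppress the argument $M^*$ in $Z$ and $U$. Let $\pi_I^*(G)=\pi_I(G)U_I(G)/U_I(\pi_I)$. For $I$ of level $\ell$, Jensen's inequality gives
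$$\log\mathbb E_{\pi_I}e^{\lambda\hat Z_I}=\log U_I(\pi_I)+\log\mathbb E_{\pi_I^*}e^{\lambda(\hat Z_I-Z_I^{\ell+1})}\ge\log U_I(\pi_I)+\lambda\,\mathbb E_{\pi^*_I}\big[\hat Z_I-Z^{\ell+1}_I\big].$$
So the first claim holds with
$$\Xi=\lambda\sum_\ell\ \sum_{I\text{ of level }\ell}\Big(\hat Z_I(G_I)-Z^\ell_I(G_I)+\mathbb E_{\pi^*_I}\big[Z^{\ell+1}_I-\hat Z_I\big]\Big).$$

Now group this sum by timesteps. Writing $I$ for the epoch of level $\ell$ that contains $t$, define
$$Y_t=\sum_\ell\Big(X_t^{\ell+1/2,G_I}-\mathbb E_{G\sim\pi^*_I}X_t^{\ell+1/2,G}\Big),\qquad V_t=\sum_\ell\mathbb E_{M^*_t}\Big[(\phi_t^{G_I})^2+\mathbb E_{G\sim\pi^*_I}(\phi^G_t)^2\Big].$$
The function $Y_t$ and the number $V_t$ are determined by $\tau$, and
$$\Xi=\lambda\sum_t\Big(Y_t(o_t)-\mathbb E_{M^*_t}Y_t-\frac{V_t}{2h}\Big).$$
The function $Y_t$ is a sum of $2h$ terms. By (5) and Cauchy–Schwarz, $|Y_t|\le h$ and $\mathbb E_{M^*_t}Y_t^2\le2h\cdot\frac{25}{16}V_t\le4hV_t$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
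$$\mathbb E_{M^*_t}\,e^{2\lambda(Y_t-\mathbb E_{M^*_t}Y_t)}\le e^{16\lambda^2hV_t}=e^{\lambda V_t/h}.$$
Multiplying over $t$ proves the second claim. ∎

**Theorem 4.4.** *For every $M^*\in\mathcal M$, every action rule and every $\beta\in(0,1)$, with probability at least $1-\beta$,*
$$\mathrm{Err}\le512\,h^2\big(2h\log N+\log(1/\beta)\big).$$
*Moreover, $\mathbb E\Lambda\le4h\log N$.*

*Proof.* The two lemmas give
$$\lambda\,\mathrm{Err}/32\le2h\log N+\Xi-\Lambda.\tag{7}$$
In the real run the transcript depends on the data, so $\Xi$ alone need not be small. However, the factor $e^{-\Lambda}$ cancels this dependence in (6). For $\kappa\in\{1,2\}$, Lemma 4.3 (with Jensen's inequality when $\kappa=1$) gives
$$\mathbb E\,e^{\kappa\Xi-\Lambda}=\sum_\tau B(\tau)\sum_oe^{\kappa\Xi(\tau,o)}\prod_tM^*_t(o_t)\le1.$$
Take $\kappa=1$. By Markov's inequality, $\Xi-\Lambda\le\log(1/\beta)$ with probability at least $1-\beta$, and (7) yields the error bound.

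Take $\kappa=2$. By Jensen's inequality, $\mathbb E\Xi\le\frac12\mathbb E\Lambda$. Since $\mathrm{Err}\ge0$, (7) gives $\mathbb E\Lambda\le2h\log N+\frac12\mathbb E\Lambda$. ∎

Since $\Lambda$ is the log-likelihood ratio between the real run and the blind run, the second claim is the information bound mentioned in the introduction.

## 5 Privatizing Any Robust Algorithm

The reduction lets the given algorithm choose every action, but never shows it a real observation.

> **Algorithm 3: DP filter for an algorithm $A$**
>
> At each timestep $t$:
>
> 1. Obtain $a_t$ from $A$ and play it.
> 2. Run one timestep of Algorithm 2 on $a_t$ and the real observation $o_t$.
> 3. Draw $\tilde o_t\sim Q_t$ and give it to $A$.

The synthetic observations may be easy to distinguish from real ones. The next lemma shows that a robust algorithm tolerates them anyway. We state it for averages of forecasts, which we need later.

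**Lemma 5.1.** *Let $A$ be $L$-robust and let $M\in\mathcal M$. Suppose that after each action $a_t$, an arbitrary process produces one or more distributions $Q$, and $A$ receives a fresh draw from their average. Let $d_t$ be the average of $d(M_t,Q)$ over these distributions. Then*
$$\Pr\Big[a\in F_M\ \text{ and }\ \sum_td_t\le L/8\Big]\le\sqrt2\,e^{-L/4}.$$

*Proof.* Define a function $g$ on the histories $y$ seen by $A$, by backward induction. On complete histories, $g$ is the indicator of $F_M$. For a history $y$ of length $t-1$, let
$$\tilde g(y,a,o)=\max\Big\{g(y,a,o),\ e^{-\varepsilon}\max_{o'}g(y,a,o')\Big\},\qquad g(y)=\mathbb E_{a_t}\mathbb E_{o\sim M_t}\,\tilde g(y,a_t,o),$$
where $a_t$ has the law of $A$'s next action given $y$.

Consider the adversary that substitutes a maximizing $o'$ whenever the second term is strictly larger. If it makes $R$ replacements in the environment $M$, then by induction $g(\emptyset)=\mathbb E[e^{-\varepsilon R}\mathbf 1_{F_M}]$. Runs with $R>L/\varepsilon$ contribute at most $e^{-L}$. The remaining runs also contribute at most $e^{-L}$, by robustness against the same adversary restricted to its budget. Thus $g(\emptyset)\le2e^{-L}$.

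Return to the process in the statement, and let $y_t$ be the history of $A$ after $t$ steps. The function $\tilde g(y_{t-1},a_t,\cdot)$ dominates $g(y_{t-1},a_t,\cdot)$ and satisfies the hypothesis of Fact 2.1(ii). Apply that fact to each $Q$ and average. Conditionally on everything before the $t$th draw,
$$\mathbb E\Big[e^{-2d_t}\sqrt{g(y_t)}\Big]\le\sqrt{\mathbb E_{o\sim M_t}\,\tilde g(y_{t-1},a_t,o)}.$$
By Jensen's inequality, the average of the right side over $a_t$ is at most $\sqrt{g(y_{t-1})}$. So $\sqrt{g(y_t)}\exp(-2\sum_{i\le t}d_i)$ is a supermartingale, and
$$\mathbb E\Big[\mathbf 1_{F_M}\,e^{-2\sum_td_t}\Big]\le\sqrt2\,e^{-L/2}.$$
On the event in the statement, the integrand is at least $e^{-L/4}$. ∎

**Theorem 5.2 (Main theorem).** *Algorithm 3 is $\varepsilon$-DP for every $A$. If $A$ is $L$-robust with*
$$L\ge2^{12}h^2\big(2h\log N+\log(2/\beta)\big),$$
*then Algorithm 3 fails with probability at most $\beta$ in every $M\in\mathcal M$.*

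*Proof.* The algorithm $A$, together with the draws $\tilde o_t$, is an action rule that sees only published values. Privacy therefore follows from Theorem 4.1.

By Theorem 4.4, $\mathrm{Err}>L/8$ has probability at most $\beta/2$. By Lemma 5.1, failing while $\mathrm{Err}\le L/8$ has probability at most $\sqrt2e^{-L/4}\le\beta/2$. ∎

For example, suppose that under $C$ corruptions an algorithm has pseudo-regret at most $f_M(L)+g_MC$ in each environment $M$, with probability at least $1-e^{-L}$. With $L$ as above, the filtered algorithm has pseudo-regret at most $f_M(L)+g_ML/\varepsilon$, with probability at least $1-\beta$. The dependence on $\varepsilon$ is additive, instance by instance.

In stationary environments, repetition can make up for weaker robustness.

**Corollary 5.3.** *Suppose that all environments are stationary and that $A$ is $L$-robust for some $L\ge1$. There is an $\varepsilon$-DP algorithm that runs $A$ and plays each of its actions*
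$$r=O\Big(\Big(1+\frac{\log N}{L}\Big)\log^3(2T+\log N)\Big)$$
*times, such that in every $M$ the actions of $A$ lie in $F_M$ with probability at most $3e^{-L/4}$.*

*Proof.* Run Algorithm 2 with horizon $rT$, and give $A$ a draw from the average of the $r$ forecasts made for its action. With $h=1+\lceil\log_2(rT)\rceil$, take the least $r$ satisfying $r\ge2^{12}h^2(2h\log N/L+1)$. By Theorem 4.4, $\sum_td_t\le\mathrm{Err}/r\le L/8$ except with probability $e^{-L}$. Lemma 5.1 gives the failure bound, and Theorem 4.1 gives privacy. ∎

### 5.1 Lower Bounds

The converse is the familiar group-privacy argument. We check that it survives interaction.

**Theorem 5.4.** *An $\varepsilon$-DP algorithm that fails with probability at most $e^{-2L}$ in every $M\in\mathcal M$ is $L$-robust.*

*Proof.* Fix $M$ and the adversary's coins. The corrupted stream is then a function $o'(a,o)$ that differs from $o$ in at most $L/\varepsilon$ entries. The failure probability is
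$$\sum_{a\in F_M}\sum_oA\big(a\mid o'(a,o)\big)\prod_tM_t(o_t)\;\le\;e^L\sum_{a\in F_M}\sum_oA(a\mid o)\prod_tM_t(o_t)\;\le\;e^{-L}.$$
∎

**Corollary 5.5.** *Inequality (1) holds for every problem. Its additive term cannot be replaced by $o(\log N)$.*

*Proof.* Theorems 5.2 and 5.4 give $\frac12L_{\rm priv}\le L_{\rm rob}\le2^{12}h^2(2h\log N+L_{\rm priv}+1)$.

For the second claim, let environment $i\in[N]$ always emit $i$, and require $a_T=i$. Take $T-1=\lfloor\log(N/2)/\varepsilon\rfloor$. A majority vote shows that $L_{\rm rob}\ge\varepsilon(T-1)/2\ge\frac12\log(N/2)-\frac12$. For an $\varepsilon$-DP algorithm, group privacy gives $\Pr_i[a_T=i]\le\frac N2\Pr_1[a_T=i]$. Averaging over $i$ shows that some environment has success probability at most $\frac12$. Hence $L_{\rm priv}\le\log2$. ∎

## 6 Future Directions

We do not know whether the powers of $\log T$ in (1) are needed. Removing them would make privacy and robustness equivalent up to constants whenever the failure probability is at most $1/N$.

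Under $(\varepsilon,\delta)$-DP, advanced composition improves the $k^2$ of Theorem 3.1 to roughly $k^{3/2}$. The argument of Theorem 3.2 would need $\delta$ exponentially small in $k$, so we leave the matching lower bound open.

Finally, our two reductions use different resources: few decisions, or few environments. The linear cost of SE also reflects the fact that its decisions concern separate arms. A reduction that exploits such structure might recover the bound of Sajed and Sheffet exactly, and might be computationally efficient.

## Supplementary Material

### A Missing Proofs

*Proof of Fact 2.1.* Pointwise on $\mathcal O$, put $m=\max\{P,Q\}$ and $\delta=(P-Q)/m$. Then
$$d:=d(P,Q)=\sum_om\min\{\delta^2,\varepsilon|\delta|\}.$$

(i) Let $\psi$ be $\delta$ clipped to $[-\varepsilon,\varepsilon]$. Then $\mathbb E_P\psi-\mathbb E_Q\psi=\sum_om\delta\psi=d$. Both $\mathbb E_P\psi^2$ and $\mathbb E_Q\psi^2$ are at most $\sum_om\psi^2\le d$.

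Take $\phi=(\psi-\mathbb E_Q\psi)/16$. It has the required range, and mean zero under $Q$. Moreover, $\mathbb E_P\phi=d/16$ and $\mathbb E_P\phi^2\le(2d+2d)/256=d/64$. Hence $\mathbb E_P[\phi-2\phi^2]\ge d/32$.

(ii) The case $g\equiv0$ is trivial. Otherwise rescale so that $\mathbb E_Pg=1$, and put $u=\sqrt g-1$. Then $|u|\le e^{\varepsilon/2}-1\le\varepsilon$ and $\mathbb E_Pu=-\frac12\mathbb E_Pu^2$. Therefore
$$\mathbb E_Qu=\sum_o\Big((Q-P)u-\tfrac12Pu^2\Big).$$
Points with $m=0$ contribute nothing. Where $|\delta|\le\varepsilon/2$ we have $P\ge m/2$, so the summand is at most
$$\frac{(Q-P)^2}{2P}\le m\delta^2=m\min\{\delta^2,\varepsilon|\delta|\}.$$
Elsewhere it is at most $\varepsilon m|\delta|\le2m\min\{\delta^2,\varepsilon|\delta|\}$. Thus $\mathbb E_Qu\le2d$. ∎
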